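\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tw}{\mathfrak{g}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}

\title{Sensorless Control of Quasi-static Planar Sliding\\ Using One Friction Patch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sliding of a flat object by one soft finger is analyzed when the object is not observed. Its pose, weight, friction coefficients and support pressure are only known to lie in a compact family, which may be infinite-dimensional. We assume quasi-static Coulomb friction, a round patch with a smooth limit surface, more friction at the finger than at the table, a sufficient range of normal forces, and a support pressure that responds linearly to the finger load. We prove that a locally Lipschitz feedback law for the twist of the object can be reproduced to any accuracy, by one open-loop sequence of straight strokes, if and only if it treats alike any two states with the same friction ratio and the same support pressures. The finger may be confined to an arbitrarily small disc, under which the object must remain. When the finger can press near the center of mass, this yields plans that center unknown objects, and plans that sort parts and orient them up to the symmetry of their pressure, outside arbitrarily small arcs of initial orientations. Centering is also proved for nonlinear supports. No bound on the number of strokes is obtained.
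\end{abstract}

\section{Introduction}

A card or a phone on a table can be moved by a finger placed on top of it. Under a heavy load the object follows the finger. Under a light load the finger slides over it, and in between the object pivots. The pivoting motion depends on where the object is and on how the table carries its weight. A robot without sensors knows neither, and it is natural to ask what such a robot can achieve.

The dependence of sliding on an unknown support pressure is a classical difficulty \citep{mason1986}. It is usually handled by bounding the possible motions \citep{peshkin1988,huang2017}, or by replacing the limit surface \citep{goyal1991} with an ellipsoid \citep{howe1996}.

\citet{ghazaei2019} described sliding with a friction patch by two ellipsoids and derived its sticking, pivoting and slipping modes. They steered the orientation of an object by regulating the normal force from visual measurements, and they proposed the problem of planning with maintained contact and bounded force. They also concluded that the variability of pressure and friction calls for feedback. \citet{yi2023} later planned open-loop motions that keep the patch sticking. Such motions need a known initial pose, because sticking preserves any error in it. The recent press-and-slide method of \citet{ozcan2026} uses visual feedback and online estimation.

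Uncertainty can be removed without sensors by tray walls \citep{erdmann1988}, parallel jaws \citep{goldberg1993} or a fence \citep{akella1998}. These devices act on the known outline of a part. Programmable force fields can pose large classes of parts \citep{bohringer1999,lamiraux2000}, but they need actuation under the whole part.

Steering many systems with one input is the subject of ensemble control. \citet{becker2012} treated a unicycle with an unknown parameter, and \citet{agrachev2016} and \citet{agrachev2022} gave Lie-algebraic criteria for smooth systems. These criteria require a density property that has to be established for each system. For sliding, the unknown parameter is a measure, the velocity is defined implicitly and is not always unique, and the finger has to stay on the object.

The aim of this article is to determine exactly which feedback laws can be replaced by a fixed motion of the finger. We use the exact Coulomb law at the table. Under the assumptions of Section~\ref{sec:model}, the answer is Theorem~\ref{thm:main}: the only obstruction is that two objects with the same friction ratio, which press on the table in the same way, must be given the same twist. Any other difference, including one in the fine structure of the pressure, can be turned into a prescribed difference in motion. Section~\ref{sec:strategies} applies this to centering, orienting and sorting.

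\section{Modelling}\label{sec:model}

A finger presses on a flat object with normal force $N$ and translates with a commanded velocity. It is never required to rotate. Our assumptions, made precise below, are these:
\begin{itemize}
\item The motion is planar, rigid and quasi-static, and tipping moments are neglected.
\item Friction at the table obeys the isotropic Coulomb law, with a coefficient that is uniform over the contact and smaller than the coefficient at the finger.
\item The patch is round, and its limit surface is smooth and positively curved.
\item The support pressure is the sum of a part due to the weight and a part proportional to $N$. This is relaxed in Theorem~\ref{thm:nonlinear}.
\end{itemize}

\subsection{Summary of nomenclature}

\begin{center}
\begin{tabular}{ll}
$x=(\theta,g)$ & state: an object $\theta$ and its pose $g\in SE(2)$\\
$k$ & friction coefficient at the table divided by that at the finger\\
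$p,\ W,\ c$ & unloaded support pressure, weight, center of mass\\
$\lambda_r$ & support pressure caused by a unit load at $r$\\
$a=(r,e,N)$ & stroke: position, unit direction, normal force\\
$J,\ n$ & rotation by $\pi/2$, and $n=Je$\\
$\ell,\ d$ & offsets of the center of mass, $c-r=\ell e+dn$\\
$D,\ P$ & dissipation at the table and at the patch\\
$X,\ \sigma$ & twist of the object, and least force for sticking\\
$B$ & open disc, with center $o$ and radius $R_B$, in which $r$ moves
\end{tabular}
\end{center}

\subsection{Preliminaries}

We identify a twist with its velocity field $\xi(y)=v+\omega Jy$, and a vector $v$ with the corresponding translation. Twists form a three-dimensional space $\tw$, and wrenches form its dual.

The possible objects are indexed by a compact metric space $\Theta$. A function of $\theta$ and of finitely many real variables is called \emph{regular} if it is $C^\infty$ in the real variables and all these derivatives, including the function itself, are jointly continuous. In a body frame, an object has the following data. All sets and measures lie in a fixed disc.
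\begin{enumerate}
\item[(A1)] The friction ratio $k_\theta\in(0,1)$ is continuous in $\theta$.
\item[(A2)] The unloaded pressure $p_\theta$ is a finite positive measure, weakly continuous in $\theta$ and not concentrated on a line. Its mass is $W$ and its mean is $c$.
\item[(A3)] The admissible positions of the finger form a convex set $T_\theta$, and $\{(\theta,r):r\in T_\theta\}$ is open.
\item[(A4)] A load $N$ at $r\in T_\theta$ produces the pressure $p_\theta+N\lambda_{\theta,r}$. Here $\lambda_{\theta,r}$ is a probability measure, with mean $r$ as statics requires. Its moments are real-analytic in $r$, and $\int f(y,z)\dd\lambda_{\theta,r}(y)$ is regular in $(\theta,r,z)$ for every smooth $f$.
\end{enumerate}
Assumption (A4) holds for a tripod loaded inside its triangle, and for a rigid plate on linear springs loaded where no spring is relieved. It also holds for a thin sheet, modeled by letting $\lambda_r$ be the translate of a fixed centered distribution. In the last case, $\Theta$ may contain \emph{all} measures $p$ on a given footprint whose mass lies in a compact positive interval and whose covariance has a given positive definite lower bound. Point supports are allowed.

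The patch is the same for all objects and is described as follows.
\begin{enumerate}
\item[(A5)] Its effective radius $\rho(N)>0$ is smooth and nondecreasing for $N>0$. Its friction law is a norm $\Pi(v,s)$ on $\R^2\times\R$ that depends only on $|v|$ and $|s|$, with $\Pi(v,0)=|v|$. Away from the origin, $\Pi$ is smooth and its Hessian has rank two.
\end{enumerate}
The usual ellipsoid is $\Pi=(|v|^2+s^2)^{1/2}$, and Hertzian growth is $\rho\propto N^{1/3}$. The exact Coulomb law for a smooth, compactly supported, radial pressure profile is another example.

\subsection{Force and velocity relations}

For a state $x=(\theta,g)$, let $p_x$, $c_x$ and $\lambda_{x,r}$ denote the above data in the world frame. We omit $x$ when it is clear. After division by the friction coefficient of the finger, the powers dissipated by an object twist $\xi$ and by a relative twist $\eta$ of the patch are
\begin{equation}\label{eq:DP}
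D(\xi)=k\int|\xi(y)|\dd(p+N\lambda_r)(y),\qquad
P(\eta)=N\,\Pi\bigl(\eta(r),\rho(N)\,\omega_\eta\bigr).
\end{equation}
Both are norms on $\tw$, and their dual unit spheres are the two limit surfaces. If the finger has velocity $u$, force balance and the normality rule say that $\partial D(\xi)\cap\partial P(u-\xi)\ne\emptyset$. Equivalently,
\begin{equation}\label{eq:S}
\xi\in S(x,r,u,N):=\argmin_{\xi\in\tw}\ \bigl\{D(\xi)+P(u-\xi)\bigr\}.
\end{equation}
These are the relations of \citet{ghazaei2019}, without the ellipsoidal approximation at the table. The map $S$ has a closed graph and nonempty compact convex values. It is odd and homogeneous in $u$, and it is locally bounded because $D(\xi)\le P(u)=N|u|$.

\begin{prop}\label{prop:unique}
For a stroke $a=(r,e,N)$, the set $S(x,a)$ is a single twist $X(x,a)$ unless $N=N_0:=kW/(1-k)$. The function $X$ is continuous where $N\neq N_0$.
\end{prop}
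\begin{proof}
If $D(\xi_1+\xi_2)=D(\xi_1)+D(\xi_2)$, then the affine function
\[
\det\bigl(\xi_1(y),\xi_2(y)\bigr)=\det(v_1,v_2)+\det(\omega_2v_1-\omega_1v_2,Jy)
\]
vanishes on $\supp p$. By (A2) it vanishes identically, so the twists are linearly dependent. Thus $D$ is a strictly convex norm, and so is $P$ by (A5).

If $\xi_1\neq\xi_2$ are minimizers, both terms in \eqref{eq:S} are affine between them. Hence $\xi_i$ and $e-\xi_i$ are parallel to $\xi_1-\xi_2$, and both minimizers are multiples of $e$. The cost $|t|D(e)+|1-t|P(e)$ is constant on an interval only if $D(e)=P(e)$, that is, $k(W+N)=N$. Continuity follows from the closed graph.
\end{proof}

\subsection{Regions of validity}

Near a translation the integrand in \eqref{eq:DP} is smooth, so $D$ is regular there for every pressure. The wrench $\nabla D(e)$ has force $k(W+N)e$ and moment $-kWd$ about $r$.

\begin{prop}\label{prop:stick}
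Sticking, that is $e\in S(x,r,e,N)$, holds if and only if $N\ge\sigma$, where $\sigma=\Sigma_\theta(d)$. The function $\Sigma$ is regular, $\Sigma_\theta(0)=N_0$, and $\Sigma_\theta'(d)$ has the sign of $d$.
\end{prop}
\begin{proof}
Let stars denote dual norms, and put $Q(f,m)=\Pi^*(fe,m)$. By (A5), $Q$ is a smooth, strictly convex norm on $\R^2$ that is even in each variable, and $Q(f,0)=|f|$. For $f>0$ it follows that $\partial_fQ>0$ and that $\partial_mQ$ has the sign of $m$. Sticking means that
\[
h(N,d):=P^*(\nabla D(e))=Q\Bigl(k+\frac{kW}{N},\,-\frac{kWd}{N\rho(N)}\Bigr)\le1 .
\]
We have $\partial_Nh<0$, and $h$ decreases from $\infty$ to $k<1$. The implicit function theorem, applied to $h=1$, gives the claims.
\end{proof}

We now fix the range of forces. Choose $N_{\max}$ above the supremum of $\sigma$ over all objects and admissible strokes. Choose $N_{\min}>0$ so small that at this force $P(\xi)<D(\xi)$ for all objects, admissible positions and $\xi\ne0$. Both choices are possible by compactness, and they depend only on the family and the patch. At $N_{\max}$ every object follows the finger. At $N_{\min}$ every object stays at rest, because $D(\xi)+P(u-\xi)>P(u)$ for $\xi\neq0$. In particular, $N_{\min}<N_0$.

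\begin{prop}\label{prop:pivot}
In a neighborhood of any $(x,r,e,N)$ with $d\ne0$ and $N=\sigma$,
\begin{equation}\label{eq:kink}
X=e-(\sigma-N)_+\,Y,
\end{equation}
where $Y$ is a regular twist-valued function. At $N=\sigma$,
\begin{equation}\label{eq:Y}
Y(y)=\alpha e+\beta J(y-r),\qquad \alpha>0,\quad \beta d<0,
\end{equation}
and $\alpha/\beta$ depends only on $\theta$ and $d$. Thus $Y$ is a rotation about the pivot point $r+(\alpha/\beta)n$, and
\begin{equation}\label{eq:Yc}
Y(c)=(\alpha-\beta d)\,e+\beta\ell\, n\neq0 .
\end{equation}
\end{prop}
\begin{proof}
Consider the equations
\begin{equation}\label{eq:ift}
\xi+t\,\nabla P^*(\nabla D(\xi))=e,\qquad P^*(\nabla D(\xi))=1 .
\end{equation}
At $N=\sigma$ they are solved by $(\xi,t)=(e,0)$. By the signs of the derivatives of $Q$, the twist $\nu=\nabla P^*(\nabla D(e))$ has the form \eqref{eq:Y}, with coefficients depending only on $\theta$ and $d$. Its angular velocity is nonzero, so (A2) gives
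\[
\nabla^2D(e)[\nu,\nu]=k\int(n\cdot\nu(y))^2\dd(p+N\lambda_r)(y)>0 .
\]
The linearization of \eqref{eq:ift} in $(\xi,t)$ is therefore invertible, and there is a regular local solution. At $N=\sigma$ it satisfies $\partial_Nt=\partial_Nh/\nabla^2D(e)[\nu,\nu]<0$. Hence $t=(\sigma-N)\tilde t$ with $\tilde t$ regular and positive.

For $N\le\sigma$ we have $t\ge0$, and \eqref{eq:ift} says that $\nabla D(\xi)\in\partial P(e-\xi)$. Since $\sigma>N_0$, Proposition~\ref{prop:unique} gives $X=\xi$. For $N\geq\sigma$ we have $X=e$. Take $Y=\tilde t\,\nabla P^*(\nabla D(\xi))$.
\end{proof}

\section{Dynamical system}

Fix any open disc $B$. The states for which its closure is admissible form the open set
\[
\Omega=\{(\theta,g):\overline B\subset gT_\theta\}.
\]
Poses are compared in the flat metric of $\R^2\times S^1$. A rigid displacement $h$ acts by $hx=(\theta,hg)$.

A \emph{plan} is a piecewise linear path $r(t)\in B$ from $o$ to $o$, together with a piecewise constant force $N(t)\in[N_{\min},N_{\max}]$. Both have finitely many pieces, and neither depends on the state. A \emph{solution} is an absolutely continuous motion with
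\begin{equation}\label{eq:dyn}
\dot g\,g^{-1}\in S\bigl((\theta,g),r,\dot r,N\bigr)\quad\text{almost everywhere}.
\end{equation}
An inclusion with a closed graph and locally bounded, nonempty, convex values has local solutions \citep{filippov1988}. These continue as long as they remain in a compact subset of $\Omega$. We do not assume that solutions are unique, and our guarantees hold for all of them. By homogeneity, a plan can be run at any speed.

A \emph{feedback law} is a continuous map $F:\Omega\to\tw$ that is Lipschitz in the pose on compact sets. It prescribes the motion $\dot g g^{-1}=F(\theta,g)$. It may use complete knowledge of the object, and it may ask for twists that no stroke produces.

We call $F$ \emph{reproducible} if the following holds. Let $K\subset\Omega$ be a compact set whose $F$-trajectories remain in $\Omega$ during $[0,t_f]$, and let $\varepsilon>0$. Then there is one plan on $[0,t_f]$ such that every solution from every $x\in K$ stays in $\Omega$ and, at all times, within $\varepsilon$ of the $F$-trajectory of $x$. Reproducible laws can be applied in succession, by reproducing each one on a compact neighborhood of the end states of the previous one.

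Two states $x,x'\in\Omega$ are \emph{twins} if
\[
k_x=k_{x'},\qquad p_x=p_{x'},\qquad \lambda_{x,r}=\lambda_{x',r}\quad\text{for all } r\in B .
\]
By convexity in (A3) and analyticity in (A4), the last equality extends to all positions admissible for both. Hence $hx$ and $hx'$ are again twins whenever both lie in $\Omega$. A function is \emph{twin-invariant} if it takes equal values at twins.

\section{Properties of the solution}

We first show that the motion of a single point of the object reveals its whole pressure distribution.

\begin{thm}\label{thm:ident}
Let $x,x'\in\Omega$ have the same center of mass $c$. If $X(x,a)(c)=X(x',a)(c)$ for almost every $a\in B\times S^1\times(N_{\min},N_{\max})$, then $x$ and $x'$ are twins.
\end{thm}
\begin{proof}
See Appendix~\ref{app:ident}.
\end{proof}

The response to one stroke is not smooth, but an average over strokes is. For a smooth $\psi$ with compact support in $B\times S^1\times(N_{\min},N_{\max})$, define
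\[
V_\psi(x)=\int\psi(a)\,X(x,a)\dd a .
\]
We regard a map $V:\Omega\to\tw$ as the vector field $\dot g=V(\theta,g)g$, with $\theta$ as a parameter. Derivatives $Vf$ and Lie brackets are taken in this sense. We write $V^c(x)=V(x)(c_x)$ for the velocity of the center of mass.

\begin{prop}\label{prop:mean}
The fields $V_\psi$ are regular. The Lie algebra $\Lie$ that they generate contains all constant translations.
\end{prop}
\begin{proof}
Changing to the body frame gives
\[
V_\psi(\theta,g)=\mathrm{Ad}_g\int\psi(ga)\,X((\theta,\mathrm{id}),a)\dd a ,
\]
where $g$ acts on the position and direction of the stroke. Pose derivatives fall only on $\mathrm{Ad}_g$ and $\psi$. They are jointly continuous by Proposition~\ref{prop:unique} and dominated convergence. If $\psi$ is supported at forces close to $N_{\max}$, then $V_\psi=\int\psi\,e\dd a$, which can be any translation.
\end{proof}

Write $x\approx x'$ if $c_x=c_{x'}$ and $V^c(x)=V^c(x')$ for all $V\in\Lie$. The classes are the fibers of a continuous map into a Hausdorff space. Hence $E/{\approx}$ is compact Hausdorff for every compact $E\subset\Omega$.

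The next theorem is the central step. In any compact set of states, it finds an open part on which the velocities can be prescribed freely, class by class, while the rest of the set stays still.

\begin{thm}\label{thm:local}
Let $Z\subset\Omega$ be compact and nonempty, and let $\Tc$ be the uniform closure of $\Lie|_Z$. There are a relatively open set $O\subset Z$ that is a union of $\approx$-classes of $Z$, a point $x_0\in O$, and fields $G_1,G_2,G_3\in\Tc$ such that:
\begin{enumerate}
\item[(i)] the twists $G_i(x_0)$ are linearly independent;
\item[(ii)] $fG_i\in\Tc$ for every continuous $f:Z\to\R$ that is constant on $\approx$-classes and vanishes outside $O$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\begin{thm}\label{thm:dense}
For every compact $E\subset\Omega$, the uniform closure of $\Lie|_E$ is the space of all continuous twin-invariant maps $E\to\tw$.
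\end{thm}
\begin{proof}
Each $V_\psi$ is twin-invariant. A twin-invariant field satisfies $V(hx)=V(hx')$ for twins $x,x'$ and all $h$ near the identity, so brackets of regular twin-invariant fields are twin-invariant. Thus twins satisfy $x\approx x'$. The converse follows from Theorem~\ref{thm:ident}, since $\psi$ is arbitrary. The space in the statement is therefore $C(E/{\approx},\tw)$.

Suppose that $\Lie$ is not dense in it. By the Hahn--Banach and Riesz theorems, a nonzero $\tw^*$-valued Radon measure $\mathfrak m$ on $E/{\approx}$ annihilates $\Lie$. Apply Theorem~\ref{thm:local} to the preimage $Z$ of $\supp\mathfrak m$. The measure annihilates $\Tc$ as well.

The $G_i$ are twin-invariant, so the part of $O$ where they are independent is an open union of classes. Choose a continuous twin-invariant $\chi$ on $Z$ with compact support in this part and $\chi(x_0)=1$. For every continuous twin-invariant $F$ we can write $\chi F=\sum f_iG_i$, with $f_i$ as in (ii). Hence $\int\chi F\dd\mathfrak m=0$ for all such $F$, and $\chi\mathfrak m=0$. This is impossible, because the class of $x_0$ lies in $\supp\mathfrak m$.
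\end{proof}

\section{Approximation of feedback laws}

To pass from fields to plans, call a continuous $V:\Omega\to\tw$ \emph{available} if the following holds for every compact $E\subset\Omega$ and every $\delta>0$. For all sufficiently small $\tau>0$ there is a plan whose solutions from any $x\in E$ stay in $\Omega$ and within $\delta$ of $x$, and end within $\delta\tau$ of $\exp(\tau V(x))x$.

\begin{prop}\label{prop:avail}
Every element of $\Lie$ is available, and every available feedback law is reproducible.
\end{prop}
\begin{proof}
See Appendix~\ref{app:avail}.
\end{proof}

\begin{thm}\label{thm:main}
Assume (A1)--(A5), and let $[N_{\min},N_{\max}]$ be the range of forces fixed in Section~\ref{sec:model}. For any disc $B$, a feedback law on $\Omega$ is reproducible if and only if it is twin-invariant. In particular, every feedback law that depends only on $k$ and on the pressure $p_x$ in the world frame is reproducible.
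\end{thm}
\begin{proof}
Let $F$ be twin-invariant. By Theorem~\ref{thm:dense} it is, on each compact set, a uniform limit of available fields. It follows from the definition that $F$ is available, and so it is reproducible.

Conversely, let $F$ be reproducible and let $x,x'$ be twins. Take $K=\{x,x'\}$, a small $t_f$, and a plan of small accuracy $\varepsilon$. If $h(t)x$ is a solution, then $h(t)x'$ is also a solution for as long as it lies in $\Omega$. It stays within $\varepsilon$ of the $F$-trajectory of $x'$, so it does not leave $\Omega$. Letting $\varepsilon\to0$ shows that the $F$-trajectories of $x$ and $x'$ undergo the same displacement. Differentiating at $t=0$ gives $F(x)=F(x')$.
\end{proof}

\section{Strategies for sliding}\label{sec:strategies}

By Theorem~\ref{thm:main}, a sensorless strategy can be designed as if the object were fully observed. In the three corollaries we assume (A1)--(A5), and also that every $T_\theta$ contains the closed disc of radius $R_B$ about the center of mass.

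\begin{cor}[Centering]\label{cor:center}
For every compact $K\subset\Omega$ and $\varepsilon>0$, one plan brings every state of $K$ to $|c-o|<\varepsilon$.
\end{cor}
\begin{proof}
Reproduce the translation $F(x)=o-c_x$ for a long time. In the body frame, $o$ moves along the segment toward $c$, so by convexity the trajectories remain in $\Omega$.
\end{proof}

Identify the plane with $\mathbb C$, and define the moments
\[
m_{jl}(x)=\int(y-c)^j\,\overline{(y-c)}^{\,l}\dd p_x(y).
\]
A rotation of the object by $\phi$ multiplies $m_{jl}$ by $\exp(i(j-l)\phi)$, and we call $j-l$ its degree. Let $\Gamma$ be a constant multiple of a product of moments with total degree $q\ge1$.

\begin{cor}[Orienting]\label{cor:orient}
Let $K\subset\Omega$ be a compact set on which $\Gamma\notin(-\infty,0]$. For every $\varepsilon>0$, one plan brings every state of $K$ to $|c-o|<\varepsilon$ and $|\arg\Gamma|<\varepsilon$.
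\end{cor}
\begin{proof}
Use $F(x)(y)=o-c_x-(\operatorname{Im}\Gamma(x))\,J(y-o)$. The added rotation fixes $o$, so in the body frame $o$ moves as in Corollary~\ref{cor:center}. The modulus $|\Gamma|$ is constant, and $\phi=\arg\Gamma$ obeys $\dot\phi=-q|\Gamma|\sin\phi$. Hence $\phi\to0$ uniformly on $K$.
\end{proof}

For example, $m_{21}$ is a vector that measures the skewness of the pressure. With $\Gamma=m_{21}$, one plan turns the skewness of every object in $K$ to a prescribed direction, without knowing which object is present.

\begin{cor}[Sorting]\label{cor:sort}
Let $\Theta$ be finite, and assume that no two of the pairs $(k_\theta,p_\theta)$ agree after a rigid displacement. Let the rotational symmetry group of $p_\theta$ have finite order $q_\theta$. Assign to each part a goal pose whose $q_\theta$ symmetric copies lie in $\Omega$.

Then each part has $q_\theta$ exceptional orientations with the following property. For every compact $K\subset\Omega$ that avoids them and every $\varepsilon>0$, one plan brings each state of $K$ within $\varepsilon$ of a symmetric copy of its own goal.
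\end{cor}
\begin{proof}
Moments determine a compactly supported measure. Hence $q_\theta$ is the greatest common divisor of the degrees of the nonzero moments of $p_\theta$. Since $m_{lj}=\overline{m_{jl}}$, some product $\Gamma_\theta$ of nonzero moments has degree $q_\theta$. Normalize it to be positive at the goal. The exceptional orientations are those where it is negative.

First apply the law of Corollary~\ref{cor:orient}, with $\Gamma_\theta$ for the part $\theta$. Then translate each part by the vector from $o$ to its goal center. This path lies in $\Omega$ by convexity. Both laws are twin-invariant, because twins have the same $\theta$ and the same $p_x$.
\end{proof}

The parts in Corollary~\ref{cor:sort} may have identical outlines, weights and centers of mass.

Centering does not need the linear response (A4). Replace (A2) and (A4) by the following. The weight $W_\theta>0$ and the center $c_\theta$ are continuous. The loaded pressure is any positive measure $p_{\theta,r,N}$ in the fixed disc with mass $W+N$ and first moment $Wc+Nr$. Its integrals against smooth functions $f(y,z)$ are regular in $(\theta,r,N,z)$, and its covariance has a uniform positive definite lower bound when $N$ is bounded. This measure takes the place of $p+N\lambda_r$ in \eqref{eq:DP}.

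\begin{thm}\label{thm:nonlinear}
For such supports, suppose that every $T_\theta$ contains the closed disc of radius $R+R_B$ about the center of mass, where $R>0$. For every $\varepsilon>0$, one plan brings every state with $|c-o|\le R$ to $|c-o|<\varepsilon$.
\end{thm}
\begin{proof}
The choice of the force range, Propositions~\ref{prop:unique}--\ref{prop:pivot}, \ref{prop:mean} and~\ref{prop:avail}, and Theorem~\ref{thm:local} use only the properties of the loaded pressure just listed. The set $E=\{|c-o|\le R\}$ is a compact subset of $\Omega$.

We claim that $\{V^c:V\in\Lie\}$ is dense in $C(E/{\approx},\R^2)$. Otherwise, take a nonzero annihilating measure and apply Theorem~\ref{thm:local} to the preimage of its support. The maps $G_i^c$ are constant on classes, and by (i) two of them are independent at $x_0$. Using these two as a frame gives the same contradiction as in Theorem~\ref{thm:dense}.

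Choose $V\in\Lie$ with $|V^c-(o-c)|<\delta$ on $E$, where $\delta<\min(R,\varepsilon/2)$. Along its flow, $\frac{\mathrm d}{\mathrm dt}|c-o|\le-|c-o|+\delta$. Thus $E$ is forward invariant, and $|c-o|<\varepsilon/2$ after a uniform time. By Proposition~\ref{prop:avail}, $V$ is reproducible.
\end{proof}

\section{Discussion}

The sticking threshold does the work of a sensor. By \eqref{eq:kink}, a stroke followed by the reverse stroke at $N_{\max}$ leaves unchanged the objects whose threshold is below $N$, and displaces those whose threshold is slightly above it. Leaving part of an ensemble fixed by a threshold is also the mechanism in the control of neural differential equations by \citet{ruiz2023}. There the controller chooses the threshold surface and the direction of motion. Here both are dictated by the unknown object, and \eqref{eq:kink} is only known near the threshold. For this reason Theorem~\ref{thm:local} treats only the states that slip first. Arguing with an annihilating measure, as \citet{cybenko1989} did for neural networks, makes this enough.

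The exact friction law at the table matters. A diagonal ellipsoid placed at the center of pressure is unchanged when the object is turned by $\pi$ about its center of mass. An isotropic one is unchanged by every such rotation. These approximations therefore predict that a blind finger cannot resolve a half-turn or, respectively, any uncertainty in orientation. Corollary~\ref{cor:orient} shows that under Coulomb friction it can.

The condition $k<1$ cannot be dropped in general. If a thin sheet passes the pressure of an exact Coulomb patch directly to the table and $k\ge1$, then $D>P$ at every load and the sheet never moves.

Our results are existence theorems. The range of forces does not depend on the accuracy, but the number of strokes does, and the proof gives no bound on it. The plans use short strokes and closely spaced forces. Finger compliance, a difference between static and kinetic friction, and variations of friction over the table are outside the model. We report no experiments, and feedback may well remain the faster method in practice.

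\section{Conclusion}

We have characterized the feedback laws that one translating friction patch can reproduce without sensing, for quasi-static Coulomb sliding on supports with a linear load response. They are exactly the twin-invariant laws. Within this model, uncertainty in pose, weight, friction ratio and pressure distribution does not by itself make feedback necessary. Finding the number of strokes needed for a given accuracy, and deciding what remains possible at a constant normal force, are left open.

\appendix

\section{Proof of Theorem~\ref{thm:ident}}\label{app:ident}

\begin{proof}
In this proof, primes mark the quantities of $x'$. By continuity, $X(c)=X'(c)$ for every stroke with $N\notin\{N_0,N_0'\}$. Fix $r\in B\setminus\{c\}$ and a direction $e_0$ with $d\neq0$ and $\ell\neq0$. Let $e$ vary near $e_0$, and denote its angle by $\vartheta$.

\emph{Step 1: the thresholds agree.}
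Suppose that $\sigma>\sigma'$ for some such $e$, and take $N$ slightly below $\sigma$. Then $X'(c)=e$, whereas $X(c)\ne e$ by \eqref{eq:kink} and \eqref{eq:Yc}. This contradiction, and symmetry, give $\sigma=\sigma'$.

For small $s=\sigma-N\geq0$ the two twists are $\xi=e-sY$ and $\xi'=e-sY'$. We have $Y(c)=Y'(c)$, also at $s=0$ by continuity. Therefore
\[
Y-Y'=\gamma\,\zeta,\qquad \zeta(y)=J(y-c),
\]
for a scalar $\gamma(\vartheta,N)$. At $s=0$, both $Y(r)$ and $Y'(r)$ are parallel to $e$, while $n\cdot\zeta(r)=-\ell\neq0$. Hence $\gamma=0$ at $s=0$.

\emph{Step 2: a differential inequality.}
Put $\Delta=D-D'=\Delta_0+N\Delta_1$, where
\[
\Delta_0(\xi)=\int|\xi|\dd(kp-k'p'),\qquad
\Delta_1(\xi)=\int|\xi|\dd(k\lambda_r-k'\lambda_r').
\]
Force balance reads $\nabla D(\xi)=\nabla P(Y)$ and $\nabla D'(\xi')=\nabla P(Y')$, and it extends to $s=0$ by continuity. Let $H$ be the Hessian $\nabla^2P(Y)$ at $e=e_0$, $s=0$. Since $\xi'-\xi=s\gamma\zeta$, we obtain
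\begin{equation}\label{eq:grad}
\nabla\Delta(\xi)=\bigl[\nabla P(Y)-\nabla P(Y')\bigr]+\bigl[\nabla D'(\xi')-\nabla D'(\xi)\bigr]
=\gamma\,\bigl(H\zeta+o(1)\bigr)
\end{equation}
as $(e,s)\to(e_0,0)$. Euler's identity for the homogeneous function $\Delta$ gives
\begin{equation}\label{eq:val}
\Delta(\xi)=\gamma\,\bigl(\langle H\zeta,e_0\rangle+o(1)\bigr).
\end{equation}

At $e=e_0$, $s=0$, formula \eqref{eq:Y} yields
\[
\zeta=Y/\beta+(d-\alpha/\beta)\,e_0-\ell\, n .
\]
The matrix $H$ is positive semidefinite with kernel $\R Y$, so $\langle He_0,e_0\rangle>0$. Also $\langle Hn,e_0\rangle=0$, because $P(\eta)$ is even in the coordinate $n\cdot\eta(r)$, which vanishes at $Y$. Finally, $d$ and $\alpha/\beta$ have opposite signs. Hence $\langle H\zeta,e_0\rangle\neq0$. By \eqref{eq:grad} and \eqref{eq:val}, near $(e_0,0)$,
\begin{equation}\label{eq:gron}
|\nabla\Delta(\xi)|\le C\,|\Delta(\xi)| .
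\end{equation}

\emph{Step 3: the dissipations agree on an open set.}
Let $\Psi(\vartheta,N)=\Delta(\xi(\vartheta,N))$ for $N\le\sigma(\vartheta)$. It vanishes on the curve $N=\sigma(\vartheta)$, where $\gamma=0$. By \eqref{eq:gron}, $|\partial_\vartheta\Psi|\le C_1|\Psi|$. Since $\partial_\vartheta d=-\ell$, Proposition~\ref{prop:stick} gives $\partial_\vartheta\sigma\ne0$. Thus every nearby point with $N<\sigma(\vartheta)$ is joined to that curve by a short segment of constant $N$ within $\{N\le\sigma\}$. Gronwall's inequality gives $\Psi=0$, and then $\nabla\Delta(\xi)=0$ by \eqref{eq:gron}. Differentiating in $N$,
\[
0=\partial_N\Psi=\Delta_1(\xi)+\langle\nabla\Delta(\xi),\partial_N\xi\rangle=\Delta_1(\xi).
\]
Hence $\Delta_0(\xi)=\Delta_1(\xi)=0$.

At $s=0$, the twists $\xi=e$, $\partial_\vartheta\xi=n-(\partial_\vartheta\sigma)Y$ and $\partial_N\xi=Y$ are independent, because $\beta\neq0$. The positive multiples of the twists $\xi(\vartheta,N)$ with small $s>0$ therefore fill an open set. Their centers of rotation fill an open set that contains arbitrarily distant points.

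\emph{Step 4: the pressures agree.}
Let $\mu$ be either $kp-k'p'$ or $k\lambda_r-k'\lambda'_r$. A rotation about $z$ has $|\xi(y)|=|\omega|\,|y-z|$. So $\int|y-z|\dd\mu(y)$ vanishes on an open subset of the exterior of a large disc, and by analyticity on the whole exterior. That this forces $\mu=0$ is a uniqueness property of the kind found by \citet{riesz1938}, and here it has a short proof. In complex notation,
\[
\int|y-z|\dd\mu(y)=|z|\sum_{j,l\ge0}\binom{1/2}{j}\binom{1/2}{l}\frac{(-1)^{j+l}}{z^{j}\,\bar z^{\,l}}\int y^j\bar y^{\,l}\dd\mu(y).
\]
No binomial coefficient is zero. Comparing powers of $|z|$ and Fourier modes in $\arg z$, we find that all moments of $\mu$ vanish, so $\mu=0$.

Since $\lambda_r$ and $\lambda_r'$ have unit mass, $k=k'$, $p=p'$ and $\lambda_r=\lambda_r'$. The case $r=c$ follows by continuity.
\end{proof}

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

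\begin{proof}
Write $b=(r,e)$ and $\sigma_b(x)=\Sigma_\theta(d)$. For any field $V$,
\begin{equation}\label{eq:Vsigma}
V\sigma_b=\Sigma_\theta'(d)\;n\cdot V^c .
\end{equation}
This expression involves only the values of $V$, so it is defined for $V\in\Tc$ and is continuous under uniform limits.

\emph{Step 1: the states that slip first.}
Fix a direction $e_0$. The maximum of $\sigma_{(r,e_0)}$ over $Z$ depends only on $r\cdot Je_0$. If it is attained at a state with $d=0$, then by Proposition~\ref{prop:stick} it is strictly larger for every other value of $r\cdot Je_0$. This can happen for at most one value. We may therefore choose $b_0=(r_0,e_0)$, with $r_0\in B$, so that $d\neq0$ at all maximizers. Let $M$ be the maximum and $x_0$ a maximizer. Moving $r_0$ along $e_0$, we also arrange that $\ell\neq0$ at $x_0$.

The maximizers form a compact set. Hence there are open neighborhoods $U_1$ of this set, $A$ of $b_0$, and an open interval $I\subset(N_{\min},N_{\max})$ about $M$, such that \eqref{eq:kink} holds near every point of $U_1\times A\times I$. The local functions $Y$ agree where $N\le\sigma$. On the compact set $Z\setminus U_1$ we have $\sigma_{b_0}<M$. After shrinking $I$ and $A$, this set has an open neighborhood $U_2$ on which $\sigma_b<\inf I$ for all $b\in A$. Put $U=U_1\cup U_2\supset Z$.

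For $\varphi\in C_c^\infty(I)$ and $b\in A$, consider on $U$ the field
\begin{equation}\label{eq:R}
\int\varphi(N)\bigl(e-X(x,b,N)\bigr)\dd N
=\int_0^\infty s\,\varphi(\sigma_b-s)\,Y(x,b,\sigma_b-s)\dd s .
\end{equation}
Here and below, a product is taken to be zero where the argument of $\varphi$ is outside $I$. The last integrand is regular in $(x,b,s)$ for $s\geq0$, so the field is regular in $(x,b)$.

Let $\widehat\Lie$ be the closure of the complexification of $\Lie|_U$ under locally uniform convergence of all pose derivatives. It is a Lie algebra, and its real elements restrict to elements of $\Tc$. Smooth averages of \eqref{eq:R} over $b$ belong to $\Lie|_U$, by Proposition~\ref{prop:mean}. Concentrating the average shows that \eqref{eq:R} itself belongs to $\widehat\Lie$.

\emph{Step 2: products.}
Fix $b\in A$, and write $\sigma=\sigma_b$ and $Y_b(x)=Y(x,b,\sigma_b(x))$. In \eqref{eq:R}, replace $\varphi(N)$ by $-\kappa^2\varphi(N)\exp(i\kappa N)$. The result is $\exp(i\kappa\sigma)C_\kappa\in\widehat\Lie$, where
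\[
C_\kappa=-\kappa^2\int_0^\infty \exp(-i\kappa s)\,s\,\varphi(\sigma-s)\,Y(x,b,\sigma-s)\dd s .
\]
Three integrations by parts show that $C_\kappa\to\varphi(\sigma)Y_b$ as $|\kappa|\to\infty$, locally uniformly with all pose derivatives. For $V\in\Lie$,
\[
\frac1{i\kappa}\bigl[V,\exp(i\kappa\sigma)C_\kappa\bigr]
=\exp(i\kappa\sigma)\Bigl((V\sigma)C_\kappa+\frac1{i\kappa}[V,C_\kappa]\Bigr).
\]
Repeating this with $V_1,\dots,V_j\in\Lie$, we obtain elements $\exp(i\kappa\sigma)C^+_\kappa$ of $\widehat\Lie$ with
\[
C_\kappa^+\to(V_1\sigma)\cdots(V_j\sigma)\,\varphi(\sigma)\,Y_b
\]
in the same sense. Take also $\exp(-i\kappa\sigma)C^-_\kappa\in\widehat\Lie$ with $C_\kappa^-\to\tilde\varphi(\sigma)Y_b$, where $\tilde\varphi\in C_c^\infty(I)$ equals one on $\supp\varphi$. In the bracket of these two elements the oscillations cancel:
\[
\bigl[\exp(i\kappa\sigma)C_\kappa^+,\exp(-i\kappa\sigma)C_\kappa^-\bigr]
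=[C_\kappa^+,C_\kappa^-]-i\kappa\bigl((C_\kappa^+\sigma)C_\kappa^-+(C_\kappa^-\sigma)C_\kappa^+\bigr).
\]
Dividing by $-2i\kappa$ and letting $\kappa\to\infty$ gives, for every $j\ge0$,
\begin{equation}\label{eq:prod}
(V_1\sigma_b)\cdots(V_j\sigma_b)\,\varphi(\sigma_b)\,(Y_b\sigma_b)\,Y_b\in\Tc .
\end{equation}
By \eqref{eq:Vsigma}, this remains true for $V_1,\dots,V_j\in\Tc$.

Now fix $\varphi$ with $\varphi(M)=1$, and put $G_b=\varphi(\sigma_b)(Y_b\sigma_b)Y_b$. Let $\Alg_b$ be the closed unital subalgebra of $C(Z,\R)$ generated by $\sigma_b$ and by all $V\sigma_b$ with $V\in\Tc$. Applying \eqref{eq:prod} to polynomial multiples of $\varphi$, we obtain
\begin{equation}\label{eq:module}
\Alg_b\,G_b\subset\Tc,\qquad\text{and hence}\qquad
\Alg_b\cdot(G_b\sigma_{b'})\subset\Alg_{b'}\quad\text{for all } b,b'\in A .
\end{equation}

\emph{Step 3: separation of states.}
By \eqref{eq:Yc} and \eqref{eq:Vsigma},
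\[
(G_{b_0}\sigma_{b_0})(x_0)=\bigl(\Sigma_\theta'(d)\,\beta\,\ell\bigr)^2\neq0 .
\]
For a small compact neighborhood $A_0\subset A$ of $b_0$, the set
\[
O=\{x\in Z:(G_b\sigma_{b'})(x)\neq0\ \text{ for all } b,b'\in A_0\}
\]
is therefore open in $Z$ and contains $x_0$. Recall that $\Sigma'_\theta(d)\neq0$ exactly when $d\neq0$. By \eqref{eq:Vsigma}, membership in $O$ depends only on $c_x$ and on the vectors $G_b^c(x)$. Since $G_b\in\Tc$, the set $O$ is a union of $\approx$-classes.

Let $x\in O$ and $x'\in Z$, and suppose that for some $b'\in A_0$ the algebra $\Alg_{b'}$ does not separate them. We claim that $x\approx x'$. For $b\in A_0$ and $f\in\Alg_b$, both $G_b\sigma_{b'}$ and $f\,G_b\sigma_{b'}$ lie in $\Alg_{b'}$, by \eqref{eq:module}. The first is nonzero at $x$, so $f(x)=f(x')$. Thus none of the algebras $\Alg_b$, $b\in A_0$, separates the two states.

In particular, $\sigma_b(x)=\sigma_b(x')$ on $A_0$. The derivative of $\sigma_b$ with respect to $r$ in the direction $n$ is $-\Sigma'_\theta(d)$, and its derivative with respect to the angle of $e$ is $-\Sigma_\theta'(d)\ell$. For $b$ in the interior of $A_0$, the two states therefore have the same nonzero value of $\Sigma'_\theta(d)$ and the same $\ell$. As $e$ ranges over an arc, $c_x=c_{x'}$. For $V\in\Lie$, formula \eqref{eq:Vsigma} then gives $n\cdot V^c(x)=n\cdot V^c(x')$ for an arc of directions $n$. This proves the claim.

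By the Stone--Weierstrass theorem, a closed unital subalgebra of $C(Z,\R)$ contains every continuous function that agrees at each pair of points not separated by the subalgebra. By the claim, every $f$ as in (ii) lies in $\Alg_b$ for all $b\in A_0$. Hence $fG_b\in\Tc$.

\emph{Step 4: three directions.}
Obtain $b_1,b_2,b_3\in A_0$ by rotating $b_0$ about $c_{x_0}$ through three distinct small angles. At $x_0$ this changes neither $d$ nor $\ell$. By Proposition~\ref{prop:pivot}, the twists $G_{b_i}(x_0)$ are nonzero rotations about three distinct points of a circle centered at $c_{x_0}$. Rotations about non-collinear points are linearly independent. Take $G_i=G_{b_i}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:avail}}\label{app:avail}

\begin{proof}
Steps 1 and 2 follow the standard method of Lie extensions \citep[see][]{agrachev2016}. Step 3 deals with the discontinuities of \eqref{eq:dyn}.

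\emph{Step 1: available laws are reproducible.}
Let $F$, $K$ and $t_f$ be given. Let $E\subset\Omega$ be a compact tube of positive radius around the trajectories. Choose $\delta>0$ and a small $\tau$ that divides $t_f$. Repeat the corresponding plan $t_f/\tau$ times, with duration $\tau$ each. While a solution stays in $E$, its error $\epsilon_j$ at time $j\tau$ satisfies
\[
\epsilon_{j+1}\le(1+C\tau)\epsilon_j+\delta\tau+C\tau^2,\qquad \epsilon_0=0,
\]
where $C$ depends only on $F$ and $E$. The error is thus $O(\delta+\tau)$, also between these times. For small $\delta$ and $\tau$, no solution leaves $E$ and the error is below $\varepsilon$.

\emph{Step 2: sums and brackets.}
Positive multiples of available fields are available. So are sums, by concatenating two plans and using uniform continuity on a compact neighborhood of $E$.

Let $V_1,V_2$ be regular, with $\pm V_1$ and $\pm V_2$ available. Following the flows of $V_1,V_2,-V_1,-V_2$ for time $\sqrt\tau$ each takes $x$ to within $O(\tau^{3/2})$ of $\exp(\tau[V_1,V_2](x))x$. The path stays within $O(\sqrt\tau)$ of $x$, uniformly on compact sets. By Step 1, this motion can be reproduced with accuracy $\tau^2$. Hence $[V_1,V_2]$ is available, and so is $[V_2,V_1]$. The regular fields $V$ with $\pm V$ available therefore form a Lie algebra. It remains to show that every $V_\psi$ is available.

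\emph{Step 3: averages of strokes.}
Since $X$ is odd in $e$, we may replace $\psi$ by $\psi_+(r,e,N)+\psi_-(r,-e,N)$. Thus we may assume that $\psi$ is continuous and nonnegative.

Fix a compact $E\subset\Omega$ and compact neighborhoods of $E$ and $\supp\psi$. Let $\osc_\epsilon(x,a)$ be the diameter of the union of the sets $S(x',a')$, taken over points of these neighborhoods at distance at most $\epsilon$ from $(x,a)$. Because $S$ has a closed graph and is locally bounded, $\osc_\epsilon$ is bounded and upper semicontinuous. As $\epsilon\downarrow0$ it decreases to the diameter of $S(x,a)$, which is zero for almost every $a$ by Proposition~\ref{prop:unique}. The functions
\[
x\mapsto\int\psi(a)\osc_\epsilon(x,a)\dd a
\]
are thus upper semicontinuous, by Fatou's lemma, and decrease to zero. By Dini's theorem the convergence is uniform on $E$.

Partition $\supp\psi$ into finitely many cells of diameter less than $\epsilon/2$. In cell $j$ choose a stroke $(r_j,e_j,N_j)$, and let $\psi_j$ be the integral of $\psi$ over the cell. For each $j$ in turn, slide to $r_j$ with force $N_{\min}$, and then move the distance $\tau\psi_j$ along $e_j$, at unit speed, with force $N_j$. Finally, return to $o$ with force $N_{\min}$.

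The object rests during the transfers, so every solution from $x\in E$ stays within $O(\tau)$ of $x$. For small $\tau$, its twist during stroke $j$ differs from $X(x,a)$ by at most $\osc_\epsilon(x,a)$, for almost every $a$ in cell $j$. Multiplying by $\psi$ and integrating, we find that the end state is within
\[
C\tau\int\psi(a)\osc_\epsilon(x,a)\dd a+C\tau^2
\]
of $\exp(\tau V_\psi(x))x$, where $C$ does not depend on $\epsilon$ or $\tau$. Choosing first $\epsilon$ and then $\tau$ small makes this less than $\delta\tau$.
\end{proof}

\end{document}
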